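# Unrestricted MIDAS up to the Interpolation Threshold: Sharp Limit Theory for Brownian Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chan and Zhu (2026) study unrestricted MIDAS (U-MIDAS) with $J$ Brownian regressors, $m$ lag bins, $T$ observations, and strongly mixing errors independent of the regressors. Their main theorem requires $m=o(T/\log T)$. In the same model, with a fitted intercept, we treat every sequence $m\to\infty$ for which least squares is unique, that is, $d=T-mJ\ge1$. The estimator is consistent if and only if $m=o(T)$. Its fixed linear functionals, centered at the bin averages of the true weights and standardized, are approximated by Student's law with $d$ degrees of freedom. They are therefore asymptotically normal if and only if $d\to\infty$, however slowly. Lag windows may overlap. We give the variance in closed form, and a single feasible confidence interval for these functionals that is asymptotically valid whenever $d\ge2$.

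**Keywords:** mixed-frequency data; many regressors; overlapping windows; linear functionals; random matrices.
**JEL classification:** C12; C13; C22; C55.

## 1 Introduction

MIDAS regressions relate a low-frequency outcome to lags of high-frequency predictors (Ghysels et al., 2004). The unrestricted version gives every lag its own coefficient (Foroni et al., 2015). With daily predictors and a quarterly outcome, the number of coefficients soon becomes comparable to the sample size. One would like to know exactly how far least squares can then be trusted.

Zhou, Chan and Zhu (2026), henceforth ZCZ, pose this question in continuous time. Their predictors form a Brownian motion with constant drift and volatility, and their errors are stationary, strongly mixing, and independent of the predictors. Their Theorem 1 states that the estimated lag-weight function is consistent, and its fixed linear functionals are asymptotically normal, when $m=o(T/\log T)$.

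We find the exact thresholds in this model, with the intercept fitted. They are far apart. Consistency holds precisely when $m=o(T)$. Normality of a fixed functional, centered at its binned target, holds precisely when $T-mJ\to\infty$. If $T-mJ$ is constant, the limit is a Student law even though the errors need not be Gaussian. One confidence interval, which needs no bandwidth, covers all cases with $T-mJ\ge2$.

If the lag window is at most one period long, the design has independent Gaussian rows, and these conclusions are essentially classical consequences of rotational invariance. Our contribution concerns longer windows, which ZCZ also allow. Each increment then enters several rows, so neither rows nor columns are independent, and serial correlation in the errors affects the variance. We show that many regressors damp each error autocovariance by an explicit factor that depends on the overlap. As $mJ/T\to1$, every vector in the residual space becomes asymptotically serially uncorrelated. This fact carries the theory to the interpolation threshold.

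Several literatures are related. Series regression theory lets the number of regressors be a vanishing fraction of the sample size (Belloni et al., 2015; Chen and Christensen, 2015). Cattaneo et al. (2018) allow proportionally many controls under heteroskedasticity. Mikusheva and Sølvsten (2023) study feedback bias in time series when that fraction is bounded away from one. Zhang et al. (2024) allow general error correlation with independent rows and $o(\sqrt T)$ regressors.

For dependent designs, Atanasov et al. (2024) and Moniri and Hassani (2024) compute the risk of ridge regression, and Loubaton (2016) locates the singular values of Gaussian block-Hankel matrices. The closest inferential result we know is that of Lahiry and Tieplova (2026). They prove normality of debiased ridge coefficients with a fixed positive penalty, independent autoregressive columns, and i.i.d. Gaussian errors. To our knowledge, earlier work gives neither the variance formula below nor a limit law for overlapping windows as $mJ/T\to1$.

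The proofs use the comparison theorems of Bandeira et al. (2023), linearization in the manner of Haagerup and Thorbjørnsen (2005), Fock-space calculations as in Lehner (1999), and the second-order Stein formula (Stein, 1981; Bellec and Zhang, 2021). Our conditioning argument adapts the leave-one-predictor-out method (El Karoui et al., 2013) to dependent columns.

Section 2 presents the model and the limit theory. Section 3 treats discretization bias, and Section 4 concludes. Proofs are in the appendices.

## 2 U-MIDAS up to the Interpolation Threshold

### 2.1 Continuous-Time Model and Estimator

Fix $J\ge1$ and a real window length $\tau>0$. Let $H=L^2([0,\tau];\mathbb R^J)$, with functions extended by zero outside $[0,\tau]$. For a fixed $\beta\in H$, the model is
$$y_t=\alpha+Z_t(\beta)+u_t,\qquad Z_t(f)=\int_{t-\tau}^t f(t-r)^\top dX(r),\qquad t=1,\dots,T.$$
The assumptions are those of ZCZ, with the trivial case $u_t\equiv0$ excluded.

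**Assumption 1.** *$dX(s)=\mu\,ds+\Sigma\,dW(s)$, where $W$ is a standard $J$-dimensional Brownian motion, $\mu$ and $\Sigma$ are constant, and $A=\Sigma\Sigma^\top$ is positive definite.*

**Assumption 2.** *(a) $\{u_t\}$ is strictly stationary, centered, and independent of $W$, with autocovariances $\gamma(k)$ and $0<\gamma(0)<\infty$. (b) For some $\delta>0$, $\mathbb E|u_t|^{2+\delta}<\infty$ and the strong-mixing coefficients satisfy $\sum_k\alpha_u(k)^{\delta/(2+\delta)}<\infty$.*

Let $H_m\subset H$ be the step functions on $m$ bins of width $h=\tau/m$. Write $\beta_m$ and $\psi_m$ for the orthogonal projections of $\beta$ and $\psi$ on $H_m$, that is, their bin averages. The U-MIDAS estimator $(\hat\alpha,\hat f)$ minimizes $\sum_t(y_t-a-Z_t(f))^2$ over $\mathbb R\times H_m$. This is the regression of $y_t$ on a constant and the increments $\Delta X_{t,\ell}=X(t-(\ell-1)h)-X(t-\ell h)$, $\ell=1,\dots,m$. Put
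$$p=mJ,\qquad d=T-p,\qquad \kappa_T=p/T.$$
The minimizer is almost surely unique if $d\ge1$ (Lemma 1), and is never unique otherwise.

### 2.2 Asymptotic Theory

Let $q_k$ be the fractional part of $k/h$. Define overlap weights and damped autocovariances by
$$w_k=\Big(1-\frac{|k|}{\tau}\Big)_+\{1-2q_k(1-q_k)\},\qquad 
\gamma_T(k)=\frac{1-\kappa_T}{1-\kappa_Tw_k}\,\gamma(k).$$
When a period contains a whole number of bins, $q_k=0$, and $w_k$ is the fraction shared by two windows $k$ periods apart. For $\psi\in H$, set
$$c_k=\int\psi_m(s)^\top A^{-1}\psi_m(s-k)\,ds,\qquad V_T=\sum_{|k|<\tau}\gamma_T(k)\,c_k .$$

For feasible inference, let $\hat e$ be the residual vector and $\hat r_k=\sum_t\hat e_t\hat e_{t-k}/\|\hat e\|^2$. Let $\mathrm{se}_0$ be the textbook homoskedastic standard error of $\langle\hat f,\psi\rangle$, based on $\|\hat e\|^2/(d-1)$. Obtain $\hat c_k$ from $c_k$ by replacing $A$ with $\hat A=(T\tau)^{-1}\sum_{t,\ell}\Delta X_{t,\ell}\Delta X_{t,\ell}^\top$, and define
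$$\widehat{\mathrm{se}}^{\,2}=\mathrm{se}_0^2\sum_{|k|<\tau}\hat r_k\,\hat c_k/\hat c_0 .$$
This is nonnegative because $(\hat r_k)$ and $(\hat c_k)$ are both nonnegative definite sequences. Let $F_n$ be the distribution function of Student's law with $n$ degrees of freedom.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m=m_T\to\infty$ with $mJ<T$. Fix a nonzero $\psi\in H$.*

1. *$\hat f\xrightarrow{p}\beta$ in $H$ if and only if $m=o(T)$. If $\kappa_T\to\kappa<1$, then*
$$\|\Sigma^\top(\hat f-\beta)\|_H^2\xrightarrow{p}\gamma(0)\,\frac{\kappa}{1-\kappa}.$$
2. *For large $T$, $V_T$ is positive and bounded away from zero and infinity, and*
$$\sup_x\Big|\mathbb P\Big(\sqrt{d/V_T}\,\langle\hat f-\beta_m,\psi\rangle\le x\Big)-F_d(x)\Big|\to0 .$$
*In particular, this statistic converges in law to $\mathcal N(0,1)$ if and only if $T-mJ\to\infty$.*
3. *If $d\ge2$, then*
$$\sup_x\Big|\mathbb P\Big(\langle\hat f-\beta_m,\psi\rangle/\widehat{\mathrm{se}}\le x\Big)-F_{d-1}(x)\Big|\to0 .$$

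*If $d\to\infty$, parts 2 and 3 also hold for any deterministic sequence $\psi=\psi^{(T)}$ with $\|\psi_m\|_H=1$. If $\limsup\kappa_T<1$, Assumption 2(b) may be replaced throughout by ergodicity and $\gamma(k)\to0$.*

Appendix A contains the proof. The extension to varying $\psi$ covers individual bin coefficients, and the last assertion covers long-memory errors.

The variance is not a degrees-of-freedom rescaling of the classical one. Take $J=1$, $\tau=2$, $m$ even, $\psi\equiv1$, and $\rho=\gamma(1)/\gamma(0)$. Then
$$V_T=\gamma(0)c_0\Big(1+\rho\,\frac{1-\kappa_T}{1-\kappa_T/2}\Big).$$
The serial-correlation factor moves from $1+\rho$ to $1$ as $\kappa_T$ goes from zero to one.

### 2.3 Regression without an Intercept

The model of ZCZ includes an intercept, but the criterion in their Theorem 1 omits it. The drift then enters the variance. To cover that estimator, define
$$(Qf)(s)=Af(s)+\mu\mu^\top\int_0^\tau f,$$
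$$\Omega_T(f)=\Big(\int_0^\tau\mu^\top f\Big)^2\sum_{k\in\mathbb Z}\gamma_T(k)+\sum_{|k|<\tau}\gamma_T(k)\int f(s)^\top Af(s-k)\,ds .$$

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\alpha=0$, and let $\check f$ minimize $\sum_t(y_t-Z_t(f))^2$ over $H_m$. Suppose $m\to\infty$ and $\limsup\kappa_T<1$. Then part 1 of Theorem 1 holds for $\check f$, and for each fixed nonzero $\psi\in H$,*
$$\sqrt{d/\Omega_T(Q^{-1}\psi)}\;\langle\check f-\beta_m,\psi\rangle\Rightarrow\mathcal N(0,1).$$

The proof is in Appendix B. When $m=o(T)$, $\Omega_T(Q^{-1}\psi)$ converges to the variance $\langle\psi,Q^{-1}\Omega Q^{-1}\psi\rangle$ of ZCZ.

## 3 Inference for the Continuous Lag-Weight Function

The limit laws above are centered at the bin averages $\beta_m$. Centering at $\beta$ requires a further condition.

**Corollary 1.** *Fix a nonzero $\psi\in H$. In Theorem 1(2) and Proposition 1, $\beta_m$ can be replaced by $\beta$ if and only if*
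$$\sqrt d\,\langle\beta-\beta_m,\psi-\psi_m\rangle\to0. \tag{1}$$
*Under the assumptions of Theorem 1, condition (1), and $d\ge2$, the interval $\langle\hat f,\psi\rangle\pm F_{d-1}^{-1}(1-a/2)\,\widehat{\mathrm{se}}$ covers $\langle\beta,\psi\rangle$ with probability tending to $1-a$. If $\psi$ has bounded variation and $T=O(m)$, then (1) holds for every $\beta\in H$. If $\beta$ and $\psi$ both have bounded variation, $T=o(m^2)$ suffices.*

Theorem 1(2) of ZCZ centers at $\beta$ without imposing (1), but the condition cannot be dropped. For $J=\tau=1$ and $\beta(s)=\psi(s)=s$, the left side of (1) is $\sqrt d/(12m^2)$. This diverges when $m=o(T^{1/4})$.

## 4 Concluding Remarks and Future Research

With Brownian regressors and mixing errors independent of them, U-MIDAS loses consistency once the number of coefficients is a nonvanishing fraction of the sample size. With a fitted intercept, inference on fixed functionals of the binned weights remains valid as long as one residual degree of freedom is left. The cost is precision: intervals have length of order $(T-mJ)^{-1/2}$.

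We have not treated stochastic volatility, feedback from errors to regressors, or the regression without an intercept when $\kappa_T\to1$. Nor do our results concern the penalized and Bayesian estimators that ZCZ propose for more severe mismatch.

## A Proof of Theorem 1

### A.1 Notation and Cited Results

By passing to subsequences, we may assume that $\kappa_T\to\kappa\in[0,1]$, that each $w_k$ and $c_k$ converges, and that $d$ is constant or tends to infinity. We take $h\le1/2$. Note that $w_k\le\bar w:=(1-1/\tau)_+<1$ for $k\ne0$.

Let $L=\lceil\tau\rceil$ and $\bar H=L^2([0,L);\mathbb R^J)\supset H$. For $g\in\bar H$, define $Yg\in\mathbb R^T$ by $(Yg)_t=\int g(t-r)^\top dW(r)$. Put $\mathcal U_kg=g(\cdot-k)1_{[0,L)}$, which vanishes for $|k|\ge L$. Let $S_k$ be the $T\times T$ matrix with entries $1\{t-t'=k\}$. The Itô isometry gives
$$\mathbb E[Yg\,(Yg')^\top]=\sum_k\langle g,\mathcal U_kg'\rangle S_k. \tag{A.1}$$

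Identify $H_m$ with $\mathbb R^p$ through the normalized bin indicators. Let $D$ be the $T\times p$ matrix of $Y|_{H_m}$, and let $U_k$ be the compression of $\mathcal U_k$ to $H_m$. The entries of $D$ have covariance matrix $\sum_kS_k\otimes U_k$, of norm at most $2L$. For deterministic matrices $B,C,E$ of the appropriate sizes,
$$\mathbb E[D^\top BD]=\sum_k\operatorname{tr}(BS_{-k})U_k,\quad 
\mathbb E[DCD^\top]=\sum_k\operatorname{tr}(CU_{-k})S_k,\quad 
\mathbb E[DED]=\sum_kS_kE^\top U_k. \tag{A.2}$$
The $(\ell,\ell')$ block of $U_k$ is $(1-|\ell-\ell'-k/h|)_+I_J$. Since $h\le1/2$, different $U_k$ occupy different diagonals. Hence
$$U_0=I,\qquad\operatorname{tr}(U_jU_{-k})=0\ \ (j\ne k),\qquad \operatorname{tr}(U_kU_{-k})=pw_k+O(1). \tag{A.3}$$

Set
$$\phi=\Sigma^{-1}\psi_m,\quad\theta=\Sigma^\top(\hat f-\beta_m),\quad\zeta=\Sigma^\top(\beta-\beta_m),\quad v=u+Y\zeta .$$
Then $\zeta\perp H_m$, $\|\zeta\|\to0$, $c_k=\langle\phi,\mathcal U_k\phi\rangle$, and $\langle\hat f-\beta_m,\psi\rangle=\langle\theta,\phi\rangle$. The intercept absorbs the drift, so $\theta$ is the slope in the least-squares decomposition
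$$v=D\theta+\xi\mathbf 1+\hat e,\qquad \xi\in\mathbb R. \tag{A.4}$$
Write $G=(D^\top D)^{-1}$, $D^+=GD^\top$, and $P=I-DD^+$. Let $\hat P$ be the projection orthogonal to $\mathbf 1$ and the columns of $D$, so that $\hat e=\hat Pv$.

Let $\Gamma=\mathbb E[uu^\top]$. Assumption 2 implies ergodicity and, by Davydov's inequality, $\sum_k|\gamma(k)|<\infty$. Thus $\|\Gamma\|=O(1)$. Under the alternative assumption for $\kappa<1$, $\|\Gamma\|\le\sum_{|k|<T}|\gamma(k)|=o(T)$. In both cases, $\|\Gamma\|=o(d)$ when $d\to\infty$.

We use three published results.

**(F1)** (Bandeira et al., 2023, Theorems 2.1 and 2.8.) Let $M=M_0+\sum_iz_iM_i$, with Hermitian $n\times n$ coefficients and independent standard normal $z_i$. Let $M_{\rm f}=M_0\otimes1+\sum_iM_i\otimes s_i$, where $(s_i)$ is a free semicircular family with trace $\varphi$. Put $\sigma_M^2=\|\sum_{i\ge1}M_i^2\|$, and let $v_M^2$ be the norm of the covariance matrix of the entries of $M$. With probability at least $1-e^{-x^2}$, every eigenvalue of $M$ is within a universal multiple of $(v_M\sigma_M)^{1/2}(\log n)^{3/4}+v_Mx$ of the spectrum of $M_{\rm f}$. Moreover, for nonreal $\omega$,
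$$\|\mathbb E(\omega-M)^{-1}-(\mathrm{id}\otimes\varphi)(\omega-M_{\rm f})^{-1}\|\le v_M^2\sigma_M^2|\operatorname{Im}\omega|^{-5}.$$
In all our applications, $n\le2T$, $\sigma_M=O(1)$, and $v_M=O(T^{-1/2})$.

**(F2)** (Stein, 1981; Bellec and Zhang, 2021.) For a standard normal vector $z$ and a bounded Lipschitz vector field $\Psi$,
$$\mathbb E(z^\top\Psi(z)-\operatorname{div}\Psi(z))^2\le\mathbb E\|\Psi(z)\|^2+\mathbb E\|\nabla\Psi(z)\|_F^2 .$$

**(F3)** (Peligrad and Utev, 1997, Theorem 2.2.) Under Assumption 2, let $x_T\in\mathbb R^T$ be deterministic with $\|x_T\|=O(1)$, $\|x_T\|_\infty\to0$, and $x_T^\top\Gamma x_T\to\sigma^2$. Then $x_T^\top u\Rightarrow\mathcal N(0,\sigma^2)$, the case $\sigma=0$ being trivial. Their mixing condition is $\sum_kk^{2/\delta}\alpha_u(k)<\infty$. It follows from Assumption 2(b), because monotonicity gives $\alpha_u(k)^{\delta/(2+\delta)}=O(1/k)$.

### A.2 Lemmas on the Design

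**Lemma 1.** *If $d\ge1$, the matrix $(\mathbf 1,D)$ has rank $p+1$ almost surely.*

*Proof.* Its columns span the same space as $\mathbf 1$ and the original regressors. These regressors are linear in the increments of $X$ between consecutive points of the finite set $\{t-\ell h\}$, and those increments have a joint density. The Gram determinant is a polynomial in them, so it suffices to exhibit one path giving full rank.

Take $X_j(s)=\sum_{i=1}^me^{\lambda_{ij}s}$ with $p$ distinct nonzero real exponents. The $j$th coordinate of $\Delta X_{t,\ell}$ is $\sum_ie^{\lambda_{ij}t}(e^{\lambda_{ij}h}-1)e^{-\lambda_{ij}\ell h}$. By the Vandermonde determinant in $\ell$, the regressors span the $p$ vectors $(e^{\lambda_{ij}t})_{t\le T}$. By the Vandermonde determinant in $t$, these vectors and $\mathbf 1$ are linearly independent. □

For a deterministic subspace $K\subset H_m$, write $N=T^{-1/2}D|_K=\sum_iz_iN_i$. Realize $s_i=l_i+l_i^*$ by creation operators on the full Fock space, so that $l_i^*l_j=1\{i=j\}$. Then
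$$N_{\rm f}:=\sum_iN_i\otimes s_i=b+a^*,\qquad b=\sum_iN_i\otimes l_i,\qquad a=\sum_iN_i^\top\otimes l_i .$$
Suppressing factors $\otimes1$, we have
$$b^*Bb=\mathbb E[N^\top BN],\qquad a^*Ca=\mathbb E[NCN^\top]. \tag{A.5}$$
By (A.2) and (A.3), $b^*b=I$ and $a^*a\preceq\kappa_TI$. If $K$ has bounded codimension, then $a^*a=\kappa_TI+O(1/T)$.

**Lemma 2.** *(a) Fix $R,\epsilon>0$, and let $B$ be deterministic and Hermitian with $\|B\|\le1$. With probability $1-O(T^{-2})$, where the constant does not depend on $B$,*
$$\lambda_{\min}(R^2NN^\top-B)\ge\min\operatorname{sp}(R^2N_{\rm f}N_{\rm f}^*-B)-\epsilon .$$
*The same holds with $N^\top$ in place of $N$.*

*(b) All singular values of $T^{-1/2}D$ lie within $o_p(1)$ of $[1-\sqrt\kappa,1+\sqrt\kappa]$.*

*Proof.* (a) Call the minimum on the right $\lambda_0$. It is bounded, since $\|N_{\rm f}\|\le2$. For $\lambda\in[-1,\lambda_0-\epsilon]$, consider
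$$M(\lambda)=\begin{pmatrix}-B-\lambda I&RN\\RN^\top&-I\end{pmatrix}.$$
The Schur complement in its free version is $R^2N_{\rm f}N_{\rm f}^*-B-\lambda\succeq\epsilon$. Block inversion shows that the free version has no spectrum in $(-c,c)$, for some $c=c(R,\epsilon)>0$.

Apply (F1) with $x=\log T$ on a finite $c/4$-net of values of $\lambda$. Since $M(\lambda)$ is 1-Lipschitz in $\lambda$, all these matrices are invertible with the stated probability. Thus $R^2NN^\top-B$ has no eigenvalue in $[-1,\lambda_0-\epsilon]$, and it has none below $-1$. The proof for $N^\top$ is identical.

(b) Take $K=H_m$. As $b$ is an isometry and $\|a\|\le\sqrt{\kappa_T}$, every unit vector $x$ satisfies $|\,\|N_{\rm f}x\|-1|\le\sqrt{\kappa_T}$. The lower bound follows from (a) for $N^\top$ with $B=0$. The upper bound follows from (F1) applied to $\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$. □

**Lemma 3.** *Let $\kappa<1$. For deterministic matrices $B,C$ of bounded norm and deterministic bounded vectors $x,x'\in\mathbb R^T$ and $g,g'\in H_m$,*
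$$\operatorname{tr}(PB)=\tfrac dT\operatorname{tr}B+O_p(1),\qquad\operatorname{tr}(GC)=\tfrac1d\operatorname{tr}C+o_p(1),$$
$$x^\top Px'=(1-\kappa)x^\top x'+o_p(1),\qquad d\,g^\top Gg'=g^\top g'+o_p(1),$$
$$g^\top D^+\mathbf 1=O_p(T^{-1/2}),\qquad\|P\mathbf 1\|_\infty=o_p(\sqrt T).$$

*Proof.* Let $M=T^{-1/2}\begin{pmatrix}0&D\\D^\top&0\end{pmatrix}$. By (A.2) and (A.3), for scalars $\lambda,\lambda'$,
$$\mathbb E[M\operatorname{diag}(\lambda I_T,\lambda'I_p)M]=\operatorname{diag}(\kappa_T\lambda'I_T,\lambda I_p).$$
The moments $\mathsf m_n=(\mathrm{id}\otimes\varphi)M_{\rm f}^n$ satisfy $\mathsf m_0=I$, $\mathsf m_1=0$, and the semicircular recursion $\mathsf m_n=\sum_{j=0}^{n-2}\mathbb E[M\mathsf m_jM]\,\mathsf m_{n-2-j}$. They are therefore block scalar, with values depending only on $n$ and $\kappa_T$.

For $F\in C_c^\infty(\mathbb R)$, insert the resolvent bound of (F1) in the Helffer–Sjöstrand formula, using an almost analytic extension whose $\bar\partial$-derivative is $O(|\operatorname{Im}\omega|^5)$. This gives, in operator norm,
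$$\mathbb EF(M)=\operatorname{diag}(\lambda_FI_T,\lambda_F'I_p)+O(1/T),$$
where $\lambda_F,\lambda_F'$ depend only on $F$ and $\kappa_T$. The map $M\mapsto F(M)$ is Lipschitz in Frobenius norm. By Gaussian concentration, $\operatorname{tr}(EF(M))$ is sub-Gaussian about its mean, with scale $O(\|E\|_F/\sqrt T)$, for each deterministic $E$.

By Lemma 2(b), with probability tending to one, all singular values of $T^{-1/2}D$ lie in $[c,3]$, where $c=(1-\sqrt\kappa)/2$. On that event:

- $P$ is the upper left block of $F(M)$ if $F(0)=1$ and $F(x)=0$ for $|x|\ge c$;
- $\sqrt TD^+$ is the lower left block if $F(0)=0$ and $F(x)=1/x$ for $c\le|x|\le3$;
- $TG$ is the lower right block if $F(0)=0$ and $F(x)=1/x^2$ for $c\le|x|\le3$.

For the first function, $\operatorname{tr}P=d$ forces $\lambda_F=d/T+O(1/T)$. For the third, $\lambda_F'$ is the same as for a matrix with i.i.d. standard normal entries. The Marchenko–Pastur law thus gives $\lambda'_F\to1/(1-\kappa)$. All six claims follow, the last by a union bound over coordinates. □

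The next lemma replaces Lemma 3 near the threshold, where the singular values are no longer bounded away from zero.

**Lemma 4.** *Let $\kappa=1$, and let $K\subset H_m$ be deterministic with bounded codimension. Let $P_K$ be the projection orthogonal to $DK$. Then $\|P_KS_kP_K\|\xrightarrow{p}0$ for each $k\ne0$, and $\max_t(P_K)_{tt}\xrightarrow{p}0$.*

*Proof.* Compressing to $K$ changes the traces in (A.3) by $O(1)$. Hence (A.2) and (A.5) give, uniformly over $\|B\|\le1$,
$$a^*b^*Bba=\sum_jw_jT^{-1}\operatorname{tr}(BS_{-j})S_j+o(1).$$
Let $B$ be either $(\omega S_k+\bar\omega S_{-k})/2$ with $\omega\in\{\pm1,\pm i\}$, or the projection on one coordinate. Then $a^*b^*Bba=wB+o(1)$, with $w=w_k$ in the first case and $w=0$ in the second.

Take a unit vector $x$ in the tensor product of $\mathbb C^T$ and the Fock space, and put $\rho=\|N_{\rm f}^*x\|=\|b^*x+ax\|$. Since $b^*b=I$, $\|a\|\le1$, and $a^*a=I+o(1)$,
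$$\|x+bax\|^2=1-\|ax\|^2+2\operatorname{Re}\langle N_{\rm f}^*x,ax\rangle\le2\rho+o(1).$$
Comparing the quadratic form of $B$ at $x$ and at $-bax$ yields
$$(1-w)\langle x,Bx\rangle\le2\|x+bax\|+o(1)\le3\sqrt\rho+o(1),$$
uniformly in $x$ and in these $B$.

Given $\epsilon>0$, choose $R$ such that $3\sqrt\rho/(1-\bar w)\le\epsilon/2+R^2\rho^2$ for all $\rho\ge0$. Then $R^2N_{\rm f}N_{\rm f}^*-B\succeq-\epsilon$ for large $T$. By Lemma 2(a) and a union bound, with probability tending to one, $R^2NN^\top-B\succeq-2\epsilon$ for all $T+4$ choices of $B$. Since $N^\top P_K=0$, this gives $P_KBP_K\preceq2\epsilon I$. Thus $\|P_KS_kP_K\|\le4\epsilon$ and $\max_t(P_K)_{tt}\le2\epsilon$. □

### A.3 Lemmas on the Residuals

Let $F$ be a smooth $\mathbb R^{T\times p}$-valued function on the matrices of full column rank. Define $\operatorname{div}F=\mathbb E'\langle D',\partial F[D']\rangle_F$, where $\mathbb E'$ integrates over an independent copy $D'$ of $D$. The directional derivatives we need are
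$$\partial D^+[D']=GD'^\top P-D^+D'D^+,\qquad\partial P[D']=-PD'D^+-(PD'D^+)^\top. \tag{A.6}$$

**Lemma 5.** *Let $\chi$ be a $[0,1]$-valued function of $D$ with Lipschitz constant $\ell$ in Frobenius norm. Suppose its support consists of full-rank matrices at which $\|F\|_F\le R_0$ and the Hilbert–Schmidt norm of $\partial F$ is at most $R_1$. Then $\chi\cdot(\langle D,F\rangle_F-\operatorname{div}F)$ has $L^2$ norm $O(R_0+\ell R_0+R_1)$.*

*Proof.* Write $\operatorname{vec}D=\mathcal Az$ with $\|\mathcal A\|^2\le2L$. Apply (F2) to $\Psi=\chi\mathcal A^\top\operatorname{vec}F$. We have $\|\Psi\|=O(R_0)$, $\|\nabla\Psi\|_F=O(\ell R_0+R_1)$, and $\operatorname{div}\Psi=\chi\operatorname{div}F+O(\ell R_0)$. □

**Lemma 6.** *(a) Let $\kappa<1$, and let $x\in\mathbb R^T$ be deterministic with $x^\top S_kx/T\to\varrho_k$ for every $k$. Then*
$$\frac{x^\top PS_kPx}{d}=\frac{1-\kappa}{1-\kappa w_k}\varrho_k+o_p(1),\qquad\|D^+x\|^2\xrightarrow{p}\frac{\kappa\varrho_0}{1-\kappa}.$$
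*(b) For any $\kappa\le1$, if $d\to\infty$, then $u^\top PS_kPu/d=\gamma_T(k)+o_p(1)$ for every $k$.*

*Proof.* (a) Put $e=Px$ and $\vartheta=D^+x$. For deterministic $B,C$ of norm at most one, take $F=B^\top e(C\vartheta)^\top$. Let $\chi$ be a Lipschitz function of the smallest singular value of $T^{-1/2}D$, equal to zero below $(1-\sqrt\kappa)/4$ and to one above $(1-\sqrt\kappa)/2$. Then $\chi=1$ with probability tending to one.

On the support of $\chi$, we have $\|e\|=O(\sqrt T)$, $\|\vartheta\|=O(1)$, and $\|D^+\|=O(T^{-1/2})$. By (A.6),
$$\|\partial e\|_{HS}\le\|P\|_F\|\vartheta\|+\|D^+\|_F\|e\|=O(\sqrt T),$$
$$\|\partial\vartheta\|_{HS}\le\|G\|_F\|e\|+\|D^+\|_F\|\vartheta\|=O(1).$$
Thus Lemma 5 applies with error $O_p(\sqrt T)$.

By (A.6), $\operatorname{div}F$ has four terms. Two involve the third expectation in (A.2), and are $O(\|e\|\|D^+\|\|\vartheta\|)=O(1)$. Evaluating the other two gives
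$$e^\top BDC\vartheta=-\sum_j\operatorname{tr}(PBS_{-j})\,\vartheta^\top U_jC\vartheta+\sum_j\operatorname{tr}(CGU_{-j})\,e^\top BS_je+O_p(\sqrt T).$$
Take $(B,C)=(S_k,I)$ and then $(I,U_k)$. Using $D\vartheta=x-e$, $e^\top D=0$, Lemma 3, and (A.3), we obtain
$$d\varrho_k-e^\top S_ke=-d\,\vartheta^\top U_k\vartheta+\tfrac pd\,e^\top S_ke+o_p(T),$$
$$0=-d\,\vartheta^\top U_k\vartheta+\tfrac pd\,w_k\,e^\top S_ke+o_p(T).$$
Subtracting proves the first claim. The second equation with $k=0$ then proves the other.

(b) For $\kappa<1$, condition on $u$ and use (a) with the ergodic theorem.

Let $\kappa=1$, so that $\gamma_T(k)\to0$ for $k\ne0$. By Lemma 4, it suffices to prove $\|Pu\|^2/d\xrightarrow{p}\gamma(0)$. Fix $n$. Consider deterministic $T\times n$ matrices $O$ with orthonormal columns such that $\max_{t,i}|O_{ti}|\to0$ and $O^\top S_kO\to0$ for each $k\ne0$. Dominated convergence gives $O^\top\Gamma O\to\gamma(0)I_n$. By (F3) and the Cramér–Wold device,
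$$O^\top u\Rightarrow\mathcal N(0,\gamma(0)I_n). \tag{A.7}$$
The second moments also converge, so $\|O^\top u\|^2$ is uniformly integrable. Therefore
$$\mathbb E\big|\|O^\top u\|^2/n-\gamma(0)\big|\to\gamma(0)\,\mathbb E|\chi_n^2/n-1|\le\gamma(0)\sqrt{2/n}.$$

Pass to a subsequence along which Lemma 4 for $K=H_m$ holds almost surely, and condition on $W$. Split an orthonormal basis of the range of $P$ into blocks of $n$ vectors, with fewer than $n$ left over. The last limit holds for every sequence of blocks, and hence uniformly over blocks. The leftover vectors contribute $O(n/d)$ in mean. Thus
$$\limsup\mathbb E\big[\,|\|Pu\|^2/d-\gamma(0)|\ \big|\ W\big]\le\gamma(0)\sqrt{2/n}.$$
Let $n\to\infty$. □

**A conditioning construction.** Call the functions $g(j+\cdot)|_{[0,1)}$, $0\le j<L$, the *pieces* of $g\in\bar H$. Start from a bounded number of deterministic functions in $\bar H$, and let $\mathcal V$ be the span of their pieces. Let $\mathcal L\subset\bar H$ consist of all functions whose pieces lie in $\mathcal V$. Write $\pi$ for the projection on $\mathcal L$, and put $\Xi=Y|_{\mathcal L}$.

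The space $\mathcal L$ contains the starting functions, has bounded dimension, and is invariant under every $\mathcal U_k$. By (A.1), $\Xi$ is independent of $\mathcal G=\sigma(u,Y|_{\mathcal L^\perp})$.

Put $K=H_m\cap\mathcal L^\perp$. Let $P_0$ be the projection orthogonal to $\mathbf 1$ and $DK$. Let $\tilde P$ be the projection orthogonal to $\mathbf 1$ and $Y(I-\pi)H_m$. Both are functions of $Y|_{\mathcal L^\perp}$, and
$$\hat P\preceq P_0,\qquad\tilde P\preceq P_0,\qquad\tilde PDg=\tilde P\Xi\pi g\quad(g\in H_m). \tag{A.8}$$
The kernels of $P,\hat P,P_0,\tilde P$ all contain $DK$ with bounded codimension. Any two of these projections therefore differ by a matrix of bounded rank.

**Lemma 7.** *If $d\to\infty$, then $\operatorname{tr}(PS_k)=O_p(\sqrt d)$ for $0<|k|<L$.*

*Proof.* For $\kappa<1$, this follows from Lemma 3. Let $\kappa=1$.

*First, we show $\operatorname{tr}G=O_p(T/d)$.* Let $\mathcal E$ be the event that $\|PS_kP\|\le1/(4L)$ for $0<|k|<L$. By Lemma 4, $\mathbb P(\mathcal E)\to1$. Apply the construction to one basis vector $f$ of $H_m$, so that $r=\dim\mathcal L\le L^2$. By (A.8),
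$$1/G_{ff}=\min\{\|Dg\|^2:\langle g,f\rangle=1\}\ge\lambda_{\min}(\Xi^\top\tilde P\Xi).$$
Vectors in the range of $P$ that are orthogonal to $\mathbf 1$ and to the columns of $\Xi$ lie in the range of $\tilde P$. On $\mathcal E$, that range therefore contains $n=d-L^2-1$ orthonormal vectors, forming a matrix $O$, with $\|O^\top S_kO\|\le1/(4L)$ for $0<|k|<L$.

The existence of such an $O$ is a property of $\tilde P$ alone. Fix a value of $\tilde P$ with this property, and choose $O$ from that value. By independence and (A.1), the entries of $O^\top\Xi$ are then Gaussian with covariance at least $I/2$. So $O^\top\Xi$ has the law of $2^{-1/2}$ times a standard Gaussian matrix plus an independent matrix.

The squared distance of each column from the span of the others consequently dominates $\chi^2_{n-r+1}/2$ stochastically. The reciprocals of these squared distances sum to $\operatorname{tr}(\Xi^\top OO^\top\Xi)^{-1}$, which bounds $1/\lambda_{\min}(\Xi^\top\tilde P\Xi)$. Hence
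$$\mathbb E[G_{ff}1_{\mathcal E}]\le\frac{2r}{n-r-1}=O(1/d),$$
uniformly in $f$. Summing over $f$ proves the claim.

*Second, we derive a trace identity.* Apply Lemma 5 to $F=(CD^+B)^\top$, with $\|B\|,\|C\|\le1$. By (A.6),
$$\|F\|_F\le(\operatorname{tr}G)^{1/2},\qquad\|\partial F\|_{HS}\le\|G\|_F\|P\|_F+\|D^+\|_F^2\le(\sqrt d+1)\operatorname{tr}G.$$
Take $\chi=\chi_0(\operatorname{tr}G/R)$, where $\chi_0$ is smooth, equals one on $[0,1]$, and vanishes on $[2,\infty]$. The gradient of $\operatorname{tr}G$ has norm $2(\operatorname{tr}G^3)^{1/2}$, so $\ell=O(\sqrt R)$. For $R\ge1$, the error in Lemma 5 is $O(R\sqrt d)$. By (A.2) and (A.6),
$$\operatorname{div}F=\sum_k\operatorname{tr}(PBS_{-k})\operatorname{tr}(U_kCG)+O(\operatorname{tr}G).$$
Let $R$ be an arbitrarily large multiple of $T/d$, and put $\Lambda(C)=(d/p)\operatorname{tr}(CG)$, which is $O_p(1)$. We obtain
$$\frac{\operatorname{tr}(CD^+BD)}p=\sum_{|k|<L}\frac{\operatorname{tr}(PBS_{-k})}{d}\,\Lambda(U_kC)+O_p(d^{-1/2}). \tag{A.9}$$

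*Third, we solve it.* Put $x_k=\operatorname{tr}(PS_k)/d=x_{-k}$ and $\bar x=\max_{0<|k|<L}|x_k|$. Then $x_0=1$, and $x_k=o_p(1)$ for each $k\ne0$ by Lemma 4. Taking $B=I$ in (A.9) gives $\Lambda(C)=\operatorname{tr}C/p+o_p(1)$. In particular, $\Lambda(I)=1+o_p(1)$ and $\Lambda(U_kU_{-j})=w_j1\{j=k\}+o_p(1)$.

For $0<|j|<L$, the choice $(B,C)=(I,U_{-j})$ now gives
$$\Lambda(U_j)=\Lambda(U_{-j})=-w_jx_j+o_p(1)\bar x+O_p(d^{-1/2}).$$
Next take $(B,C)=(S_j,I)$. Since $S_jS_{-k}-S_{j-k}$ has bounded rank,
$$-\frac dp\,x_j=x_j\Lambda(I)+\Lambda(U_j)+\sum_{k\ne0,j}x_{j-k}\Lambda(U_k)+O_p(d^{-1/2}).$$
As $d/p\to0$, the last two displays imply $(1-w_j)x_j=o_p(1)\bar x+O_p(d^{-1/2})$. Since $w_j\le\bar w<1$, we conclude that $\bar x=O_p(d^{-1/2})$. □

### A.4 Completion of the Proof

**Step 1: the variance is nondegenerate.** Boundedness of $V_T$ follows from $|\gamma_T(k)|\le|\gamma(k)|$. If $\kappa=1$, then $V_T-\gamma(0)c_0\to0$, and $c_0$ has a positive limit.

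If $\kappa<1$, Lemma 6(b) shows that $(\lim\gamma_T(k))_k$ is a limit of nonnegative definite sequences. It tends to zero as $k\to\infty$. By Wiener's lemma, its spectral measure has no atoms, and its mass is $\gamma(0)>0$. The function $\sum_k(\lim c_k)e^{ik\omega}$ is a nonnegative, nonzero trigonometric polynomial, and so has finitely many zeros. Its integral against that measure is $\lim V_T$, which is therefore positive.

**Step 2: part 2 when $d\to\infty$.** Here $\phi$ may depend on $T$. Apply the construction to $\phi$ and $\zeta$. Given $\mathcal G$, the matrix $\Xi^\top\tilde P\Xi$ has mean $\sum_k\operatorname{tr}(\tilde PS_{-k})\,\mathcal U_k|_{\mathcal L}$. Its entries are Gaussian quadratic forms with variance $O(d)$. The same holds for $P_0$. Lemma 7 and the bounded-rank differences give
$$\Xi^\top\tilde P\Xi=dI+O_p(\sqrt d),\qquad\Xi^\top P_0\Xi=dI+O_p(\sqrt d). \tag{A.10}$$

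Since $u$ is independent of $W$ and $\|\Gamma\|=o(d)$, the vectors $Pu$, $\hat Pu$, and $\tilde Pu$ differ by $o_p(\sqrt d)$ in norm. Also, $\|\hat PY\zeta\|\le\|P_0\Xi\zeta\|=o_p(\sqrt d)$. Hence
$$\hat e=\tilde Pu+o_p(\sqrt d)=Pu+o_p(\sqrt d). \tag{A.11}$$
Put $\eta=\pi\theta-\zeta\in\mathcal L$. By (A.4) and (A.8), $\tilde P\hat e=\tilde Pu-\tilde P\Xi\eta$. Thus $\|\tilde P\Xi\eta\|=o_p(\sqrt d)$, and (A.10) gives $\eta=o_p(1)$.

Since $\hat e=P_0\hat e$, the normal equation in direction $\phi$ reads
$$0=(Y\phi)^\top\hat e=(Y\phi)^\top\tilde Pu-\phi^\top\Xi^\top\tilde P\Xi\eta+(Y\phi)^\top(P_0-\tilde P)\hat e .$$
The projection $P_0-\tilde P$ has bounded rank and is independent of $Y\phi$, so $\|(P_0-\tilde P)Y\phi\|=O_p(1)$. By (A.11), $\|(P_0-\tilde P)\hat e\|=o_p(\sqrt d)$. The last term is therefore $o_p(\sqrt d)$.

Because $\phi\in\mathcal L$ and $\phi\perp\zeta$, we have $\langle\phi,\eta\rangle=\langle\phi,\theta\rangle$. Using (A.10) and $\eta=o_p(1)$, we conclude that
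$$\sqrt d\,\langle\phi,\theta\rangle=d^{-1/2}(Y\phi)^\top\tilde Pu+o_p(1). \tag{A.12}$$
Given $\mathcal G$, the leading term is centered Gaussian with variance
$$d^{-1}\sum_kc_k\,u^\top\tilde PS_k\tilde Pu=V_T+o_p(1),$$
by (A.11) and Lemma 6(b). Since $F_d$ tends uniformly to the normal distribution function, part 2 follows.

**Step 3: part 3 when $d\to\infty$.** The textbook standard error satisfies $\mathrm{se}_0^2=\|\hat e\|^2/\{(d-1)\Delta\}$, where
$$\Delta=\min\{\|Dg+\lambda\mathbf 1\|^2:\ g\in H_m,\ \langle g,\phi\rangle=1,\ \lambda\in\mathbb R\}.$$
Applying $\tilde P$ inside the norm gives $\Delta\ge\lambda_{\min}(\Xi^\top\tilde P\Xi)/c_0$. Restricting to $g\in\phi/c_0+K$ gives $\Delta\le\|P_0\Xi\phi\|^2/c_0^2$. By (A.10), $c_0\Delta/d\xrightarrow{p}1$.

The matrix $\hat A$ has mean $A+h\mu\mu^\top$ and entrywise variance $O(1/m)$, so $\hat c_k-c_k=o_p(1)$. By (A.11) and Lemma 6(b),
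$$d\,\widehat{\mathrm{se}}^{\,2}=\sum_kc_k\,\hat e^\top S_k\hat e/d+o_p(1)=V_T+o_p(1).$$
Part 3 follows from Steps 1 and 2.

**Step 4: parts 2 and 3 when $d$ is constant.** Now $\kappa=1$ and $\psi$ is fixed. Put $b_1=\Sigma^{-1}\psi/\|\Sigma^{-1}\psi\|$. In the construction, let $\mathcal V$ be spanned by the pieces of $b_1$ and their products with $1_{[0,\tau-L+1)}$. Then $\mathcal L$ does not depend on $T$ and is invariant under multiplication by $1_{[0,\tau)}$.

Extend $b_1$ to an orthonormal basis $b_1,\dots,b_n$ of $\mathcal L\cap H$. By that invariance, $K=\{g\in H_m:g\perp b_1,\dots,b_n\}$. The bin averages of $b_i$ converge to $b_i$. For large $m$, their span therefore contains $f_1,\dots,f_n$ with $\langle f_i,b_j\rangle=1\{i=j\}$ and $f_i\to b_i$. Thus $H_m$ is the direct sum of $K$ and the span of the $f_i$, and the coefficient of $\theta$ on $f_1$ is $\langle\theta,b_1\rangle$.

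The projection $P_0$ has rank $d+n-1$. Let the columns of $O$ be an orthonormal basis of its range, chosen as a function of $P_0$. By the Frisch–Waugh–Lovell theorem, $\langle\theta,b_1\rangle$ and its textbook standard error are those of the first coefficient in the regression of $O^\top v$ on $O^\top Yf_1,\dots,O^\top Yf_n$.

For any deterministic $g\in\bar H$, add the pieces of $g$ to $\mathcal V$ and call the resulting projection $P_0'$. Then $P_0\preceq P_0'$, and $P_0'$ has bounded rank and is independent of $Yg$. Hence $\mathbb E\|O^\top Yg\|^2=O(\|g\|^2)$, uniformly in $g$. Taking $g=f_i-b_i$ and $g=\zeta$ gives
$$O^\top Yf_i=O^\top Yb_i+o_p(1),\qquad O^\top v=O^\top u+o_p(1).$$

Since $P_0\preceq P_K$, Lemma 4 gives $O^\top S_kO\xrightarrow{p}0$ for $k\ne0$ and $\max_{t,i}|O_{ti}|\xrightarrow{p}0$. Given $\mathcal G$, the matrix $(O^\top Yb_i)_{i\le n}$ is centered Gaussian, and by (A.1) its covariance tends to the identity in probability. The vector $O^\top u$ is $\mathcal G$-measurable. It satisfies (A.7), as one sees by conditioning on $W$ along almost surely convergent subsequences.

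The reduced regression thus converges in law to one with $d+n-1$ observations, $n$ i.i.d. standard normal regressors, and an independent $\mathcal N(0,\gamma(0)I)$ response. In that regression, the first regressor has squared norm $\chi_d^2$ after the others are partialled out. So its coefficient is $\sqrt{\gamma(0)/d}$ times a $t_d$ variable, and for $d\ge2$ its $t$-ratio has law $t_{d-1}$.

Finally, $V_T\to\gamma(0)\|\Sigma^{-1}\psi\|^2$. For $d\ge2$, we also have $\widehat{\mathrm{se}}/\mathrm{se}_0\xrightarrow{p}1$, because $|\hat r_k|\le\|PS_kP\|=o_p(1)$ for $k\ne0$. The continuous mapping theorem proves parts 2 and 3.

**Step 5: part 1.** We have $\|\Sigma^\top(\hat f-\beta)\|^2=\|\theta\|^2+o(1)$ and $\|Y\zeta\|=o_p(\sqrt T)$.

Let $\kappa<1$. Applying $P$ to (A.4) and using (A.11) gives $\xi P\mathbf 1=o_p(\sqrt T)$. By Lemma 3, $\xi=o_p(1)$. Hence $\theta=D^+(v-\xi\mathbf 1)=D^+u+o_p(1)$. Lemma 6(a), applied conditionally on $u$, gives $\|\theta\|^2\xrightarrow{p}\gamma(0)\kappa/(1-\kappa)$.

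Let $\kappa=1$. Then $\|\hat e\|\le\|Pu\|+\|Y\zeta\|=o_p(\sqrt T)$, while the sample variance of $v$ tends to $\gamma(0)$. Subtracting sample means in (A.4) gives $\|D\theta\|^2/T\ge\gamma(0)-o_p(1)$. By Lemma 2(b), $\|\theta\|^2\ge\gamma(0)/4-o_p(1)$.

Thus $\hat f$ is consistent exactly when every subsequential limit $\kappa$ is zero.

Steps 1–3 did not require $\psi$ to be fixed. For $\kappa<1$, the only properties of the errors used were Assumption 2(a), ergodicity, and $\gamma(k)\to0$. This proves the two extensions and completes the proof of Theorem 1. □

## B Proof of Proposition 1

Use the notation and subsequences of Appendix A, now with $\theta=\Sigma^\top(\check f-\beta_m)$. Let $\nu\in H_m$ be the constant function $\Sigma^{-1}\mu$. Then $\theta$ is the coefficient in the regression of $v$ on $D+\mathbf 1\nu^\top$.

Let $g\in H_m$ be deterministic and bounded. Apply the construction to $g$ and $\zeta$, deleting $\mathbf 1$ from the definitions of $\hat P$, $P_0$, and $\tilde P$. Step 2 applies unchanged to the regression of $v$ on $D$ alone, and gives
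$$\sqrt d\,g^\top D^+v=d^{-1/2}(Yg)^\top\tilde Pu+o_p(1). \tag{B.1}$$
Given $\mathcal G$, the leading term is centered Gaussian with variance $\sum_k\gamma_T(k)\langle g,\mathcal U_kg\rangle+o_p(1)$.

Next consider $\mathbf 1^\top Pv$. The range of $P_0-P$ is $(D^+)^\top(H_m\ominus K)$, which has bounded dimension. Lemmas 2(b) and 3 give
$$\|(P_0-P)\mathbf 1\|\le\|D\|\sup\{|f^\top D^+\mathbf 1|:f\in H_m\ominus K,\ \|f\|=1\}=O_p(1).$$
By independence, $\mathbf 1^\top P_0Y\zeta=O_p(\sqrt T\|\zeta\|)$ and $\mathbf 1^\top(P_0-P)u=O_p(1)$. Since $\|Y\zeta\|=o_p(\sqrt T)$, it follows that
$$\mathbf 1^\top Pv=\mathbf 1^\top P_0u+o_p(\sqrt d)=\mathbf 1^\top Pu+o_p(\sqrt d). \tag{B.2}$$
Lemma 6(a) with $x=\mathbf 1$, and summability of $\gamma$, give $\mathbf 1^\top P\Gamma P\mathbf 1/d=\sum_k\gamma_T(k)+o_p(1)$. Lemma 3 gives $\|P\mathbf 1\|_\infty=o_p(\sqrt d)$. By (F3), applied conditionally on $W$,
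$$\mathbf 1^\top Pv/\sqrt d\Rightarrow\mathcal N\Big(0,\lim\sum_k\gamma_T(k)\Big).$$
Because $\mathbf 1^\top P_0u$ is $\mathcal G$-measurable, (B.2) shows that this statistic is asymptotically independent of (B.1).

Now put $\xi=\nu^\top\theta$, $\check e=v-D\theta-\xi\mathbf 1$, and $s=\mathbf 1^\top\check e$. The normal equations are $D^\top\check e=-s\nu$. Applying $D^+$ and $\mathbf 1^\top P$ to $\check e$ yields
$$\theta=D^+v-\xi D^+\mathbf 1+sG\nu,\qquad s(1+\nu^\top D^+\mathbf 1)=\mathbf 1^\top Pv-\xi\,\mathbf 1^\top P\mathbf 1. \tag{B.3}$$
Eliminating $s$ and using Lemma 3, we obtain
$$g^\top(I+\nu\nu^\top)\theta=g^\top D^+v+(g^\top\nu)\,\mathbf 1^\top Pv/d+o_p(1)\,(|\xi|+d^{-1/2}). \tag{B.4}$$
With $g=\nu$, this shows $\xi=O_p(d^{-1/2})$. Then (B.3) gives $s=O_p(\sqrt d)$ and $\theta=D^+u+o_p(1)$. Part 1 follows from Lemma 6(a).

Finally, $Q=\Sigma(I+\nu\nu^\top)\Sigma^\top$. Take $g=(I+\nu\nu^\top)^{-1}\phi=\Sigma^\top Q^{-1}\psi_m$ in (B.4). Then $\sqrt d\,\langle\phi,\theta\rangle$ is asymptotically centered normal, with variance the limit of
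$$\sum_k\gamma_T(k)\langle g,\mathcal U_kg\rangle+(g^\top\nu)^2\sum_k\gamma_T(k)=\Omega_T(Q^{-1}\psi)+o(1).$$
The first term has a positive limit by Step 1 of Appendix A. The second has a nonnegative limit, being a limit of variances. □

## C Proof of Corollary 1

Replacing $\beta_m$ by $\beta$ shifts the functional by the deterministic amount $-\langle\beta-\beta_m,\psi-\psi_m\rangle$. The variances in Theorem 1(2) and Proposition 1 are bounded away from zero and infinity. No probability law is invariant under a nonzero translation. The limits are therefore unchanged along all subsequences exactly when (1) holds.

Steps 3 and 4 of Appendix A show that $(\sqrt d\,\widehat{\mathrm{se}})^{-1}=O_p(1)$ when $d\ge2$. The coverage claim then follows from (1) and Theorem 1(3).

If $\psi$ has bounded variation, summing its squared oscillations over the bins gives $\|\psi-\psi_m\|^2\le h\,\mathrm{TV}(\psi)^2$. The left side of (1) is then $O(\sqrt{d/m}\,\|\beta-\beta_m\|)$, which vanishes if $T=O(m)$. If $\beta$ also has bounded variation, it is $O(\sqrt d/m)$, which vanishes if $T=o(m^2)$. □
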